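# AFedAvg: One SNR Constraint on the Whole Run Suffices for Fast Convergence in Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for federated learning with biased compression, including that of CFedAvg, impose a signal-to-noise ratio (SNR) on every message. We show that one inequality is enough: the signal energy, summed over all workers and rounds, should exceed the summed compression noise by a factor $\gamma>1$. Single messages may be dropped or corrupted adversarially. Under this condition our algorithm, AFedAvg, has the non-convex rate

$$\mathcal O\Big(\frac1{\sqrt{mKT}}+\frac1T\Big(1+\frac{\log(2m)}{\log\gamma}\Big)+\sigma_G^2\gamma^{-T/2}\Big).$$

Here $m$ is the number of workers, $K$ the number of local gradients per round, $T$ the number of rounds, and $\sigma_G$ the data heterogeneity. We also prove a lower bound for all randomized algorithms, which shows that the factor $\log m$ cannot be removed in this model. In the non-i.i.d. regime, the two bounds determine the round complexity up to a constant outside one parameter window, and up to a factor $\log\log m$ inside it. They also give the exact order of the SNR, in decibels, that is needed to keep the linear speedup.

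## 1 Introduction

In federated learning (FL), workers train a common model on private data, and their uploads are often the bottleneck. Yang, Liu and Bentley [1] proposed CFedAvg, which combines local steps, compression and error feedback. They allow any compressor with $\mathbb E\|\mathcal C(z)-z\|^2\le\|z\|^2/\gamma$ for all $z$. Their main theorem yields the rate $\mathcal O(h/\sqrt{mKT}+1/T)$.

The factor $h$ depends on the trajectory. It is at least the time average of $\alpha_t/(\sqrt\gamma-1)^2$, where $\alpha_t$ is the mean squared local update divided by the squared mean update. If the updates are independent and centered, then $\alpha_t=m$. The linear speedup in [1] therefore rests on the additional hypothesis $h=\mathcal O(1)$. Later methods avoid this hypothesis, and NEOLITHIC [9, 10] is optimal up to logarithms.

These results still constrain each message separately. This excludes a bandwidth budget shared among workers, or a link with bursts of errors. It also charges a compressor for its worst input, even if that input never occurs. We therefore ask two questions. *Does fast convergence survive if only the SNR of the whole run is controlled? If so, how much SNR is needed?*

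Our contributions are as follows.

- We propose AFedAvg (amplified-feedback FedAvg) and prove a bound that holds on every run with an arbitrary compressor (Theorem 1). Compression enters only through the total signal and noise energies. There is no factor $h$, and heterogeneity matters only at the initial point.
- Under this weaker hypothesis, we improve the published bounds for biased per-message compressors in Table 1. The overhead $\log(1/\epsilon)$ of [10] becomes a logarithm that can be capped at $\log(2m)$ and that is constant for exact gradients.
- We prove a lower bound for all randomized algorithms, including those with local steps and nonlinear encoders (Theorem 2). It shows that a logarithmic overhead is necessary when the compressor may depend on the history.
- For unequal local workloads $K_i$, we replace the $K_{\min}$ of [1] by a power mean that can be much larger than the harmonic mean (Theorem 3).

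AFedAvg has the same per-round budget as CFedAvg but is a different algorithm. We do not claim these rates for CFedAvg itself.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm and the results, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Related Work

**Error Feedback:** Error feedback goes back to [3] and was analyzed for non-convex problems in [4]. It is combined with FedAvg [2] in [1, 5]. EF21 [6] compresses the difference between a gradient and the server's copy of it. Its momentum versions EF21-SGDM [7] and SCAFCOM [8] obtain linear speedup without bounded heterogeneity. NEOLITHIC [9, 10] spends several rounds compressing the residual of one mini-batch gradient. We use both the differences of [6] and the repetition of [9]. Recent analyses [11–13] also assume contraction of each message.

Table 1 compares the rounds needed for $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. With smoothness $L$, initial gap $\Delta$ and gradient variance $\sigma_L^2$, we write

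$$N=\frac{L\Delta}{\epsilon^2},\qquad V=\frac{\sigma_L^2}{K\epsilon^2},\qquad \delta=1-\frac1\gamma .$$

Logarithms are natural, and we often use $1/\log\gamma\le1/\delta\le1+1/\log\gamma$.

**Table 1.** Order of the number of rounds divided by $N$, without initialization costs.

| Result | SNR condition | Rounds$/N$ |
|---|---|---|
| EF21-SGDM [7], SCAFCOM [8] | each message | $V/m+1/\delta+\sqrt{V/\delta}$ |
| NEOLITHIC [10] | each message | $\tilde{\mathcal O}(V/m+\log(1/\epsilon)/\delta)$ |
| Lower bound, zero-respecting methods [9, 10] | each message | $V/m+1/\delta$ |
| **AFedAvg** | whole run | $1+V/m+\log(2+\delta V)/\log\gamma$ |
| **Lower bound, all methods** | each message, given the history | $1+V/m+\log\big(2+\delta V/\log^3(2m)\big)/\log\gamma$ |

**Other Compression Models:** Faster rates are known under the stronger assumption that compressors are unbiased and independent across workers [14–16]. Szlendak et al. [17] impose a joint condition on unbiased compressors. Sahu et al. [18] advocate the total error over training as the measure of a sparsifier, and analyze compressors with bounded absolute error. Amplifying a residual before retransmission is the idea of Schalkwijk–Kailath feedback coding [19]. Amplified differences were used against bounded-variance compression noise in [20].

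**Lower-Bound Techniques:** Our construction builds on chain functions [21], random masking of the next link [22], and the assignment of alternate links to different workers, as in [9]. Hiding a mean by selectively deleting observations is familiar from estimation with data missing not at random [23]. Our new ingredient is a causal deletion rule that keeps the mean hidden for many rounds, although workers see their deletions and can retransmit.

## 3 System Model, Problem Formulation, and Preliminaries

### 3.1 System Model and Problem Formulation

We seek an approximate stationary point of

$$f(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim D_i}F_i(x,\xi),\qquad x\in\mathbb R^d. \tag{1}$$

The initial point satisfies $f(x_0)-\inf f\le\Delta$.

In round $t$, the server first broadcasts without compression. Worker $i$ then makes at most $K_i$ stochastic gradient queries, possibly adaptively, and submits one vector $z_t^i\in\mathbb R^d$. The compressor returns $y_t^i\in\mathbb R^d$. As in [1], both the server and worker $i$ see $y_t^i$. After $T$ rounds the server outputs $\hat x$.

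An *algorithm* is any randomized protocol of this form, with shared randomness allowed. Unless stated otherwise, $K_i=K$.

### 3.2 Total-SNR-Constrained Compressors

Let $\mathcal F_t$ be the entire history up to the submission of the inputs in round $t$. A *compressor* is any rule that produces $(y_t^i)_i$ from the instance, $\mathcal F_t$ and fresh randomness. It has *per-message SNR* $\gamma$ if

$$\mathbb E\big[\|y_t^i-z_t^i\|^2\mid\mathcal F_t\big]\le\|z_t^i\|^2/\gamma\quad\text{for all }i,t. \tag{2}$$

Every compressor admitted in [1] satisfies (2). We need much less.

**Definition 1 (Total SNR).** Let $\mathcal S=\sum_{t,i}\|z_t^i\|^2$ and $\mathcal N=\sum_{t,i}\|y_t^i-z_t^i\|^2$. A run has *total SNR* at least $\gamma$ if

$$\gamma\,\mathbb E\mathcal N\le\mathbb E\mathcal S<\infty. \tag{3}$$

For our algorithm (2) implies (3), since all second moments are finite by induction on the rounds. The following compressors satisfy $\gamma\mathcal N\le\mathcal S$ but need not satisfy (2).

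- Keep the $k$ largest of the $md$ coordinates submitted in a round. Here $\delta=k/(md)$.
- Forward only the $k$ longest of the $m$ messages. Here $\delta=k/m$.
- Alter any messages in any way, as long as the accumulated noise stays below $1/\gamma$ times the accumulated signal.

We assume $\gamma>1$ throughout, because $\gamma=1$ permits $y\equiv0$.

## 4 Amplified-Feedback FedAvg (AFedAvg) for Non-IID Federated Learning

### 4.1 The AFedAvg Algorithmic Framework

AFedAvg runs in blocks, each with four parts.

1. *Local Computation:* Each worker averages stochastic gradients for $s$ rounds. A slow worker also averages over its last $\tau_i$ blocks.
2. *Amplified Compression:* The worker submits the difference between its estimate and the server's copy $h^i$. The scale of the submission grows by $\sqrt\Gamma$ per round.
3. *Error Feedback:* The output is scaled back and added to $h^i$. Any remaining difference carries over to the next block.
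4. *Global Update:* The server steps along the average of the $h^i$. It needs to store only this average.

Define

$$K_*=\Big(\frac1m\sum_iK_i^{-1/2}\Big)^{-2},\qquad \tau_i=\Big\lceil\sqrt{K_*/K_i}\Big\rceil .$$

If all $K_i=K$, then $K_*=K$ and $\tau_i=1$.

> **Algorithm 1 (AFedAvg).** Parameters: $\Gamma>1$ and positive integers $n$, $s$ and $s_0\ge s$. Set $s_k=s$ for $k\ge1$, and $h^i=0$ for all $i$.
>
> For $k=0,\dots,n-1$:
>
> 1. Worker $i$ computes the mean $\hat g_k^i$ of $sK_i$ stochastic gradients at $x_k$. If $k=0$, it also computes independent copies $\hat g_{-1}^i,\dots,\hat g_{1-\tau_i}^i$. In these rounds it submits $0$, and the outputs are ignored.
> 2. It sets $g_k^i=\tau_i^{-1}\sum_{l=0}^{\tau_i-1}\hat g_{k-l}^i$.
> 3. For $r=s_k,s_k-1,\dots,1$, one round each: it submits $z=\Gamma^{-r/2}(g_k^i-h^i)$, observes $y$, and sets $h^i\leftarrow h^i+\Gamma^{r/2}y$.
> 4. The server sets $d_k=\frac1m\sum_ih^i$ and broadcasts $x_{k+1}=x_k-d_k/(2L)$.
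>
> Output $\hat x$, drawn uniformly from $x_0,\dots,x_{n-1}$.

### 4.2 Main Theoretical Results

We keep the assumptions of [1] on the objective.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Unbiased Gradients).** Each query uses a fresh independent sample, and $\mathbb E\nabla F_i(x,\xi)=\nabla F_i(x)$.

**Assumption 3 (Local and Global Variance).** For all $i$ and $x$, we have $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma_L^2$ and $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_G$.

Our upper bounds use the last inequality only at $x_0$. Let $e_k^i=g_k^i-h^i$ be the residual at the end of block $k$.

**Lemma 1 (Energy Balance).** *If $\Gamma^s\ge4$, then for every compressor and on every run,*

$$\sum_{i,k}\|e_k^i\|^2\le\frac{2}{\Gamma^{s_0}}\sum_i\|g_0^i\|^2+\frac4{\Gamma^{s}}\sum_{i,\,k\ge1}\|g_k^i-g_{k-1}^i\|^2+2(\Gamma\mathcal N-\mathcal S).$$

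**Remark 1 (Why Amplify).** Under (2), compressing the residual of a vector $z$ for $s$ rounds leaves mean squared error at most $\gamma^{-s}\|z\|^2$. NEOLITHIC rests on this fact, which fails under (3). A compressor can deliver $z$ exactly and then inject noise of energy $\|z\|^2/\gamma$ in the last round. Amplification shrinks the early signal and so removes this saved allowance.

**1) AFedAvg with Homogeneous Local Workloads:**

**Theorem 1 (Convergence of AFedAvg).** *Let Assumptions 1–3 hold and let $\Gamma^s\ge20$. Algorithm 1 uses $T=(2n-1)s+s_0$ rounds. For an arbitrary compressor there is a random variable $Z\ge0$ such that, on every run,*

$$\frac1n\sum_{k=0}^{n-1}\|\nabla f(x_k)\|^2\le Z+\frac{6}{mn}(\Gamma\mathcal N-\mathcal S), \tag{4}$$

*and*

$$\mathbb EZ\le\Phi:=\frac{5L\Delta}{n}+\frac{\sigma_L^2}{Ks}\Big(\frac3m+\frac{54}{\Gamma^s}\Big)+\frac{6\sigma_G^2}{n\Gamma^{s_0}}. \tag{5}$$

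*In particular, $\mathbb E\|\nabla f(\hat x)\|^2\le\Phi$ whenever the total SNR is at least $\Gamma$.*

**Corollary 1 (Linear Speedup and Round Complexity).** *Under (3), suitable parameters give the following.*

*(a) For every $T\ge1$,*

$$\mathbb E\|\nabla f(\hat x)\|^2\le46\sqrt{\frac{L\Delta\sigma_L^2}{mKT}}+\frac{40L\Delta}{T}\Big(1+\frac{\log(20m)}{\log\gamma}\Big)+6\sigma_G^2\gamma^{-T/2}.$$

*(b) For $\epsilon^2\le L\Delta$, accuracy $\epsilon^2$ is reached within*

$$\mathcal O\Big(N\Big[1+\frac Vm+\frac{\log(2+\delta V)}{\log\gamma}\Big]+\frac{\log(1+\sigma_G^2/\epsilon^2)}{\log\gamma}\Big) \tag{6}$$

*rounds. The bracket is also $\mathcal O(1+V/m+\log(2m)/\log\gamma)$.*

**Remark 2 (Comparison with CFedAvg).** Part (a) gives the rate that [1] obtains when $h=\mathcal O(1)$. It needs no such hypothesis, and its leading constant does not depend on $\gamma$ or $\sigma_G$.

**Remark 3 (Measured SNR).** The worst-case SNR of the compressor need not be known. Choose any $s$ and set $\Gamma=(20m)^{1/s}$. With no assumption on the compressor, (4) gives

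$$\mathbb E\big[\|\nabla f(\hat x)\|^2\,\mathbf 1\{\mathcal S\ge\Gamma\mathcal N\}\big]\le\Phi .$$

The event in this bound involves only quantities that the workers observe.

**2) A Lower Bound for All Algorithms:**

**Theorem 2 (Necessity of the Logarithm).** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $\epsilon\le c\min\{\sigma_G,\sqrt{L\Delta}\}$ and*

$$T\le cN\Big[1+\frac Vm+\frac{\log\big(2+\delta V/\log^3(2m)\big)}{\log\gamma}\Big]. \tag{7}$$

*Then there is a dimension $d$ in which every $T$-round algorithm has $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon^2$ for some instance satisfying Assumptions 1–3 and some compressor satisfying (2).*

Let $T^*$ be the least number of rounds in which, in every dimension, some algorithm reaches accuracy $\epsilon^2$ for all instances and all compressors satisfying (2) or (3).

**Corollary 2 (Minimax Complexity and SNR Threshold).** *Let $m$ and $\epsilon$ be as in Theorem 2, and let $N\ge\log(1+\sigma_G^2/\epsilon^2)$.*

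*(a) If $\delta V\le1$ or $\delta V\ge\log^4(2m)$, then*

$$T^*=\Theta\Big(N\Big[1+\frac Vm+\frac{\log(2+\delta V)}{\log\gamma}\Big]\Big).$$

*In the remaining window, this holds up to a factor $\mathcal O(1+\log\log(2m))$.*

*(b) Let $V\ge m$, so that the uncompressed complexity has order $NV/m$. Then $T^*=\mathcal O(NV/m)$ if and only if*

$$\log\gamma=\Omega\big(mK\epsilon^2\log m/\sigma_L^2\big).$$

When $\sigma_G>0$, the conditions on $\epsilon$ hold for all sufficiently small $\epsilon$.

**Remark 4 (Scope).** The upper bound holds under (3), while the lower bound already holds under (2). So, outside the window, constraining each message does not improve the minimax order. Moving the local model between queries does not improve it either.

Our hard compressor has memory and sees the instance and the samples. Theorem 2 does not assert that the logarithm is necessary for a fixed memoryless operator. We also have not closed the $\log\log m$ gap inside the window.

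**3) AFedAvg with Heterogeneous Local Workloads:**

**Theorem 3 (Unequal Workloads).** *For arbitrary fixed $K_1,\dots,K_m\ge1$, Theorem 1 holds with $K$ replaced by $K_*$, at the cost of $(\max_i\tau_i-1)s$ additional rounds. If $N\ge\sqrt{K_*/K_{\min}}$, then (6) holds with $K=K_*$.*

**Remark 5.** The corresponding rate in [1] is $\mathcal O(1/\sqrt{mK_{\min}T}+K_{\max}^2/T)$. Using only current gradients, as Malenia SGD does [24], gives the harmonic mean of the $K_i$. Suppose one worker has $K_i=1$ and the others have $K_i=m^2$. Then $K_{\min}=1$ and the harmonic mean is at most $m$, whereas $K_*\ge m^2/4$. Our windows follow the classical allocation of samples in proportion to standard deviations, used for batch sizes in [25].

### 4.3 Proof of the Main Results

We outline the arguments here and give all details in the appendix.

*Theorems 1 and 3.* In each upload round, $\Gamma\|y-z\|^2-\|z\|^2$ equals the change in a weighted squared residual. These changes telescope, so it does not matter where the noise is placed. A descent inequality then absorbs the changes of the local gradients between blocks.

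*Theorem 2.* The objective is a chain of $\Theta(N)$ pairs of secret vectors. In each pair, a low-dimensional secret must be estimated from noisy gradients. It unlocks a high-dimensional secret, which cannot be guessed and which unlocks the next pair.

The compressor erases messages so that the data behind the delivered ones are exactly independent of the current low-dimensional secret. To do so it tracks a likelihood ratio, whose distance from $1$ grows geometrically during a run of erasures. It can stay within (2) for a logarithmic multiple of $1/\log\gamma$ rounds per pair.

## 5 Conclusion

The rate sought for CFedAvg can be attained under a single energy inequality for the whole training run. Amplified error feedback achieves it with a leading term that does not depend on compression or heterogeneity. Against history-dependent compressors, no algorithm avoids the logarithmic overhead, and this fixes the order of the SNR needed for linear speedup. Our results are theoretical, and we have not evaluated AFedAvg experimentally.

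## A Appendix: Proofs

### A.1 Proof of Lemma 1

Fix a worker and a block. Let $q_r$ be the value of $g_k^i-h^i$ when $r$ upload rounds remain. In that round, $z=\Gamma^{-r/2}q_r$ and $q_{r-1}=\Gamma^{r/2}(z-y)$. Hence

$$\Gamma\|y-z\|^2-\|z\|^2=\Gamma^{-(r-1)}\|q_{r-1}\|^2-\Gamma^{-r}\|q_r\|^2 .$$

The sum over $r$ is $\|e_k^i\|^2-\Gamma^{-s_k}\|q_{s_k}\|^2$. The initial residual $q_{s_k}$ is $g_0^i$ for $k=0$, and $e_{k-1}^i+g_k^i-g_{k-1}^i$ otherwise.

Computation rounds add nothing to $\mathcal S$ and a nonnegative amount to $\mathcal N$. Summing over workers and blocks therefore gives

$$\sum_{i,k}\|e_k^i\|^2\le\Gamma^{-s_0}\sum_i\|g_0^i\|^2+2\Gamma^{-s}\sum_{i,\,k\ge1}\big(\|e_{k-1}^i\|^2+\|g_k^i-g_{k-1}^i\|^2\big)+\Gamma\mathcal N-\mathcal S .$$

Use $2\Gamma^{-s}\le1/2$ and rearrange. ∎

### A.2 Proof of Theorems 1 and 3

We treat general $K_i$. Computation takes $(n-1+\max_i\tau_i)s$ rounds and uploading takes $s_0+(n-1)s$ rounds, as claimed.

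Put $x_l=x_0$ for $l<0$, and write

$$\bar\sigma^2=\frac{\sigma_L^2}{sK_*},\qquad\rho=\Gamma^{-s},\qquad\rho_0=\Gamma^{-s_0},\qquad\mathsf D=\sum_{k=0}^{n-1}\|d_k\|^2 .$$

A bar on a vector denotes its average over workers. Decompose $g_k^i=\mu_k^i+\nu_k^i$, where $\mu_k^i=\tau_i^{-1}\sum_{l=0}^{\tau_i-1}\nabla F_i(x_{k-l})$. The definition of $K_*$ gives

$$\frac1m\sum_i\sqrt{K_*/K_i}=1,\qquad\frac1m\sum_i(\tau_i-1)\le1 .$$

**Bounding the sampling noise.** The errors $\hat g_k^i-\nabla F_i(x_k)$ are martingale differences when listed in order of $k$ and then $i$. They are thus orthogonal, whatever the compressor does. Each has second moment at most $\sigma_L^2/(sK_i)$. It follows that

$$\mathbb E\|\nu_k^i\|^2\le\frac{\sigma_L^2}{sK_i\tau_i}\le\bar\sigma^2\sqrt{\frac{K_*}{K_i}},\qquad \mathbb E\|\bar\nu_k\|^2\le\frac{\bar\sigma^2}m,\qquad \mathbb E\|\nu_k^i-\nu_{k-1}^i\|^2\le\frac{2\sigma_L^2}{sK_i\tau_i^2}\le2\bar\sigma^2 .$$

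Let $I_0=\frac1m\sum_i\|g_0^i\|^2$ and $I_\nu=\frac1m\sum_{i,k\ge1}\|\nu_k^i-\nu_{k-1}^i\|^2$. Since $\|\nabla f(x_0)\|^2\le2L\Delta$,

$$\mathbb EI_0\le2L\Delta+\sigma_G^2+\bar\sigma^2,\qquad\mathbb EI_\nu\le2n\bar\sigma^2. \tag{8}$$

**Bounding the drift.** Minkowski's inequality gives $(\sum_k\|x_k-x_{k-l}\|^2)^{1/2}\le l\sqrt{\mathsf D}/(2L)$. By smoothness,

$$\Big(\sum_k\|\bar\mu_k-\nabla f(x_k)\|^2\Big)^{1/2}\le\frac1m\sum_i\frac{\tau_i-1}{2}\cdot\frac{\sqrt{\mathsf D}}2\le\frac{\sqrt{\mathsf D}}4. \tag{9}$$

Also $\mu_k^i-\mu_{k-1}^i=(\nabla F_i(x_k)-\nabla F_i(x_{k-\tau_i}))/\tau_i$, so $\sum_{k\ge1}\|\mu_k^i-\mu_{k-1}^i\|^2\le\mathsf D/4$. Lemma 1 and Jensen's inequality now yield

$$\sum_k\|\bar e_k\|^2\le2\rho_0I_0+2\rho\mathsf D+8\rho I_\nu+\frac2m(\Gamma\mathcal N-\mathcal S). \tag{10}$$

**Descent.** For the step size $1/(2L)$, smoothness gives

$$f(x_{k+1})\le f(x_k)-\frac1{4L}\Big(\|\nabla f(x_k)\|^2+\frac12\|d_k\|^2-\|d_k-\nabla f(x_k)\|^2\Big).$$

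We have $d_k-\nabla f(x_k)=(\bar\mu_k-\nabla f(x_k))+\bar\nu_k-\bar e_k$. Bound its squared norm by three times the sum of the three squared norms. Summing over $k$ and applying (9) and (10) gives

$$\sum_k\|\nabla f(x_k)\|^2+\Big(\frac12-\frac3{16}-6\rho\Big)\mathsf D\le nZ+\frac6m(\Gamma\mathcal N-\mathcal S),$$

where

$$nZ:=4L\Delta+3\sum_k\|\bar\nu_k\|^2+6\rho_0I_0+24\rho I_\nu .$$

The coefficient of $\mathsf D$ is positive because $\rho\le1/20$. This proves (4). Inequality (5), with $K_*$ in place of $K$, follows from (8) and $\rho_0\le\rho\le1/20$.

For the last claim of Theorem 3, use the parameters of Corollary 1(b) below with $K=K_*$. The additional rounds number at most $Ns$. ∎

### A.3 Proof of Corollary 1

Take $\Gamma=\gamma$.

(a) Set

$$s=\Big\lceil\frac{\log(20m)}{\log\gamma}+\sqrt{\frac{\sigma_L^2T}{mKL\Delta}}\Big\rceil,\qquad n=\Big\lfloor\frac T{4s}\Big\rfloor,\qquad s_0=T-(2n-1)s .$$

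If $n=0$, output $x_0$, for which $\|\nabla f(x_0)\|^2\le2L\Delta\le8L\Delta s/T$. Otherwise $n\ge T/(8s)$, $s_0\ge T/2\ge s$ and $\gamma^s\ge20m$. Hence

$$\Phi\le\frac{40L\Delta s}{T}+\frac{6\sigma_L^2}{mKs}+6\sigma_G^2\gamma^{-T/2}.$$

Substituting $s$ proves the claim in both cases.

(b) Set $n=\lceil20N\rceil$ and

$$s=\Big\lceil\frac{12V}m+\frac1\delta+\frac{\log(216(1+\delta V))}{\log\gamma}\Big\rceil,\qquad s_0=s+\Big\lceil\frac{\log(1+\sigma_G^2/\epsilon^2)}{\log\gamma}\Big\rceil .$$

Since $V/s\le\delta V$, each of the four terms of $\Phi$ is at most $\epsilon^2/4$. The round count is (6). The final assertion follows from $\log(2+\delta V)\le\log(2m)+\delta V/m$ and $\delta\le\log\gamma$. ∎

### A.4 The Hard Instances

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. In any dimension, define

$$\phi(y)=\chi(\|y\|/5)\,y,\qquad G(y)=\chi(8\|y\|),\qquad J(y)=\chi(4\|y\|)^2 .$$

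Their first two derivatives have operator norms bounded by absolute constants. We have $\|\phi\|\le10$. The Jacobian of $\phi$ has norm at most $4$ and is the identity for $\|y\|\le5$.

Write $x=(a_1,b_1,\dots,a_M,b_M)$ with $a_j\in\mathbb R^D$ and $b_j\in\mathbb R^{D'}$. The *secrets* are unit vectors $u_j\in\{\pm1/\sqrt D\}^D$ and $v_j\in\{\pm1/\sqrt{D'}\}^{D'}$. Put $G_0=1$ and $G_j=G(b_j-v_j)$, and define

$$H_j^w=10+\langle w,\phi(a_j)\rangle+G(a_j-u_j)\big(10+\langle v_j,\phi(b_j)\rangle\big),\qquad H_j=H_j^{u_j}\in[0,40],$$

$$\Psi=\frac12\|x\|^2-\sum_{j=1}^MG_{j-1}H_j,\qquad\Sigma_j=\sum_{k\ge j}J(b_k-v_k),\qquad W_j=G_{j-1}\,\chi(3\Sigma_j).$$

Let $I_j=\{i\in[m]:i\equiv j\pmod 2\}$ and $c_{ij}=(m/|I_j|)\mathbf 1\{i\in I_j\}\le3$.

A sample is $\xi=(\zeta,w_1,\dots,w_M)$. Its components are independent, with $\zeta\sim\mathrm{Bernoulli}(p)$ and $\mathbb Ew_j=u_j$. Their laws, chosen below, do not depend on $v$. Define

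$$\Psi_i(x,\xi)=\Psi+\sum_jW_j\Big(H_j-\frac\zeta pc_{ij}H_j^{w_j}\Big). \tag{11}$$

Its mean is $\Psi_i=\Psi+\sum_j(1-c_{ij})W_jH_j$, and $\frac1m\sum_i\Psi_i=\Psi$.

For $1\le l\le M+1$, the *level-$l$ truncation* of (11) is obtained by replacing $G(b_k-v_k)$ and $J(b_k-v_k)$ with $0$ for all $k\ge l$.

**Lemma 2 (Properties of the Chain).** *There is an absolute constant $A\ge1$ such that:*

*(a) Each $\Psi_i$ is $A$-smooth, $\|\nabla\Psi_i-\nabla\Psi\|\le A$, and $\Psi(0)-\inf\Psi\le40M$.*

*(b) If $w_j=u_j$ for all $j$, the gradient of (11) has variance at most $A^2(1-p)/p$. If all $\|w_j\|\le\varrho$ with $\varrho\ge1$, it has variance at most $A^2\varrho^2/p$.*

*(c) If $\|b_M-v_M\|>1/8$, then $\|\nabla\Psi(x)\|>1/8$.*

*(d) If $\|b_k-v_k\|>1/2$ for all $k\ge l$, then (11) agrees near $x$ with its level-$l$ truncation. For $l\le M$, this truncation is $-(\zeta/p)c_{il}G_{l-1}H_l^{w_l}$ plus a function determined by $\zeta$ and $(u_k,v_k,w_k)_{k<l}$.*

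*Proof.* The term $G_{j-1}H_j$ has bounded Hessian and involves only $b_{j-1},a_j,b_j$. The sums over even and over odd $j$ thus have bounded block-diagonal Hessians, so $\Psi$ is $\mathcal O(1)$-smooth. Also $\Psi(0)\le0$ and $\Psi\ge-40M$.

The function $\Sigma_j$ has a bounded block-diagonal Hessian and satisfies $\|\nabla\Sigma_j\|^2\le256\Sigma_j$. Since $\chi(3\Sigma_j)=0$ for $\Sigma_j\ge2/3$, the first two derivatives of $W_j$ are $\mathcal O(1)$.

For $l>j$, the support of $W_l$ lies in $\{\|b_{l-1}-v_{l-1}\|\le1/4\}$, where $\Sigma_j\ge1$. So the $W_j$ have disjoint supports, and near any point at most one term of the sum in (11) is nonzero. The function $H_j^w$ and its first two derivatives are $\mathcal O(1+\|w\|)$. This proves (a). It also proves (b), because $\mathrm{Var}(\zeta/p)=(1-p)/p$ and $\mathbb E(\zeta/p)^2=1/p$.

For (c), let $y$ be the first block in the order $a_1,b_1,a_2,\dots$ whose distance from its secret $\theta$ exceeds $1/8$. The factors $G$ of all earlier blocks equal $1$. As a function of $y$, therefore,

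$$\Psi=\tfrac12\|y\|^2-\langle\theta,\phi(y)\rangle-\kappa\,G(y-\theta)+\text{const},\qquad\kappa\ge0 .$$

If $\|y\|\le5$, the gradient in $y$ is $y-\theta$ times a scalar that is at least $1$. If $\|y\|>5$, the last term has zero gradient, and the gradient in $y$ has norm at least $5-4=1$.

For (d), the replaced functions vanish near $x$. After the replacement, the terms with $j>l$ vanish and $W_l=G_{l-1}$. The two occurrences of $G_{l-1}H_l$ then cancel. ∎

Set $x_0=0$, $\alpha=16\epsilon$, and

$$F_i(x,\xi)=\frac{A\alpha^2}{L}\Psi_i\Big(\frac{Lx}{A\alpha},\xi\Big),\qquad M=\Big\lfloor\frac{N}{10240A}\Big\rfloor .$$

This scaling multiplies gradients by $\alpha$. If $c$ in Theorem 2 is small enough, then $M\ge1$ and $M=\Theta(N)$. Moreover, each $F_i$ is $L$-smooth, the initial gap is at most $\Delta$, and the heterogeneity is at most $A\alpha\le\sigma_G$. From now on we write points in the coordinates of $\Psi$.

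Draw all secrets independently and uniformly. If $\theta$ is a unit vector, $\|y-\theta\|\le1/2$ implies $\langle\theta,y/\|y\|\rangle\ge\sqrt3/2$. For a fixed $y$ and a secret $\theta$ of dimension $r$, Hoeffding's inequality therefore gives

$$\mathbb P(\|y-\theta\|\le1/2)\le e^{-3r/8}. \tag{12}$$

### A.5 Erasure Rules

We may assume that each worker makes exactly $K$ queries per round. For the analysis, we continue the algorithm after round $T$ with all query points and inputs equal to $0$.

Our compressors either deliver a message ($y=z$) or erase it ($y=0$). They divide the rounds into consecutive *stages* $1,\dots,M$, and deliver everything after stage $M$.

A query of worker $i$ in stage $j$ is a *hit* if $i\in I_j$, $\zeta=1$ and $\|a_j-u_j\|\le1/4$. A worker is *informed* from its first hit in a stage until that stage ends.

An *erasure rule* decides in each round which messages to erase and whether the stage ends. It may use $u$, the samples drawn so far, the set of informed workers, and its own coins. We require two properties.

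- **(R1)** Given the history, each message is erased with probability at most $1/\gamma$. This implies (2).
- **(R2)** A message from an informed worker is delivered only in the last round of a stage.

The *simulated run* uses the same randomness and the same rule, but answers queries with truncations. A query in stage $j$ has level $j$ if the worker was not yet informed, and level $j+1$ otherwise. After stage $M$ the level is $M+1$. The output has level $j$ if round $T+1$ lies in stage $j$, and level $M+1$ if all stages have ended.

**Lemma 3 (Long Stages Suffice).** *Suppose that each stage of the simulated run lasts at least $t_*$ rounds with probability at least $3/4$. If $T\le Mt_*/2$ and $(mKT+1)Me^{-3D'/8}\le1/4$, then $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon^2$ in the real run, for some fixed choice of secrets.*

*Proof.* Fix $k$ and consider the simulated run. By Lemma 2(d), an answer can involve $v_k$ in only two cases. Either its level exceeds $k$, or its level is $k$ and $i\in I_k$, $\zeta=1$, $\|a_k-u_k\|\le1/4$.

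Level-$k$ answers in stage $k-1$ go to workers in $I_{k-1}$, which is disjoint from $I_k$. So until stage $k$ ends, $v_k$ reaches only workers informed in stage $k$. Their later queries have level above $k$. By (R2), their messages are erased before the last round of the stage.

Now fix one of the $mKT$ query slots, or the output. By the preceding paragraph, the event that its level is at most $k$ does not depend on $v_k$. On that event, its location does not depend on $v_k$ either. By (12) and a union bound, the following holds with probability at least $3/4$: every such point satisfies $\|b_k-v_k\|>1/2$ for all $k$ at or above its level. On this event, Lemma 2(d) and induction show that the real and simulated runs agree through round $T$.

The expected number of stages shorter than $t_*$ is at most $M/4$. By Markov's inequality, with probability at least $1/2$ the stages together last more than $Mt_*/2\ge T$ rounds. The output then has level at most $M$.

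Both events hold with probability at least $1/4$. In that case Lemma 2(c) gives $\|\nabla f(\hat x)\|>\alpha/8=2\epsilon$. The claim thus holds on average over the secrets, and hence for some fixed choice. ∎

### A.6 Proof of Theorem 2

**Rule 1: common erasures.** Take $w_j=u_j$ and $1/p=1+\sigma_L^2/(A\alpha)^2$. By Lemma 2(b), the gradient variance is at most $\sigma_L^2$.

In each round, one coin erases all messages with probability $1/\gamma$. A stage ends at the first unerased round by which some sample of that stage has had $\zeta=1$. Both (R1) and (R2) hold.

A stage is shorter than $t$ with probability at most $\min\{mKpt,\delta t\}$, and it lasts at least one round. So Lemma 3 applies with

$$t_*=\max\Big\{1,\frac1{4mKp},\frac1{4\delta}\Big\}=\Omega\Big(1+\frac Vm+\frac1{\log\gamma}\Big). \tag{13}$$

**Rule 2: selective erasures.** For an integer $s\ge1$, set

$$p=\frac1{Ks},\quad\Lambda=\lceil\log_2(8m)\rceil,\quad D=\Big\lceil\frac83\log(16m\Lambda)\Big\rceil,\quad\pi=\gamma^{-2},\quad\beta=\frac{\pi^s}{2\Lambda}.$$

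Let $\omega_j$ range over the $2D$ signed coordinate vectors of $\mathbb R^D$. Its density with respect to the uniform law is

$$1+\beta\sqrt D\langle u_j,\omega_j\rangle\in\{1-\beta,\,1+\beta\}.$$

Put $w_j=\sqrt D\,\omega_j/\beta$, so that $\mathbb Ew_j=u_j$. By Lemma 2(b), the gradient variance is at most $4A^2\alpha^2KD\Lambda^2s\gamma^{4s}$. Since $\delta s\le s\log\gamma\le\gamma^s$, this is at most $\sigma_L^2$ provided that

$$\gamma^{5s}\le Y/C_1,\qquad Y:=\delta V/\log^3(2m), \tag{14}$$

where $C_1\ge1$ is an absolute constant.

Number the rounds of stage $j$ by $t=1,\dots,s$. A worker's *marks* are the vectors $\omega_j$ in those of its samples from this stage that have $\zeta=1$. If a hit occurs, or some worker exceeds $\Lambda$ marks, the rule delivers all messages of that round and ends the stage. Otherwise the stage ends after round $s$.

In all other cases the rule treats each worker separately, with independent coins. Let $\ell_t$ be the product of the densities of the worker's marks in round $t$. Start from $R_0=1$ and put $X_t=R_{t-1}\ell_t$. Deliver the message with probability $(1-\pi)/X_t$, and set

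$$R_t=\begin{cases}1&\text{if the message is delivered},\\ 1+(X_t-1)/\pi&\text{if it is erased}.\end{cases} \tag{15}$$

*Step 1: The rule is admissible.* Property (R2) holds because a hit ends the stage.

Let $P_t$ be $1+\beta$ raised to the number of the worker's marks through round $t$. With $q=P_t/P_{t-1}$, we have $\ell_t\le q$ and $|\ell_t-1|\le q-1$. Hence $|X_t-1|\le q|R_{t-1}-1|+q-1$. By induction,

$$|X_t-1|\le\pi^{1-t}(P_t-1),\qquad|R_t-1|\le\pi^{-t}(P_t-1).$$

With at most $\Lambda$ marks, $P_t-1\le e^{\pi^s/2}-1\le\pi^s$. Thus $|X_t-1|\le\pi$ for $t\le s$. The erasure probability therefore lies between $0$ and

$$\frac{2\pi}{1+\pi}=\frac{2}{\gamma^2+1}\le\frac1\gamma .$$

This proves (R1).

*Step 2: Conditioning.* Before stage $j$, the simulated run uses neither $u_j$ nor any $w_j$. This follows from Lemma 2(d) and $I_{j-1}\cap I_j=\emptyset$.

Condition on the earlier queries, answers and erasures, on the algorithm's randomness, and on all other secrets. Also condition on the variables $\zeta$ and $(w_k)_{k<j}$ of the next $s$ rounds. The secret $u_j$ remains uniform.

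A worker's number of marks over $s$ rounds is binomial with mean $1$. It exceeds $\Lambda$ with probability at most $1/(\Lambda+1)!\le1/(8m)$. Outside an event of probability $1/8$, we may therefore assume that no worker exceeds $\Lambda$ marks.

Generate the marks and the erasures (15) for all $s$ rounds, ignoring hits. Given $u_j$, these processes are independent across workers and do not depend on the query points.

*Step 3: Delivered data do not reveal $u_j$.* Let $Q$ be the reference law under which marks are uniform and messages are erased with probability $\pi$, all independently. This law does not depend on $u_j$.

We claim that one worker's marks and erasures through round $t$ have density $R_t$ with respect to $Q$. This is clear for $t=0$. If it holds for $t-1$, then adding the marks of round $t$ gives density $X_t$. A delivery multiplies the density by $1/X_t$. An erasure multiplies it by $(1-(1-\pi)/X_t)/\pi$. The results are the two cases of (15), which proves the claim.

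The worker's *public record* at time $t$ consists of its erasure pattern through round $t$ and its marks up to its last delivered round $t_0\le t$. If nothing was delivered, $t_0=0$. We have

$$R_{t_0}=1,\qquad R_r-1=(R_{r-1}\ell_r-1)/\pi\quad\text{for }t_0<r\le t .$$

Under $Q$ and given the public record, these $\ell_r$ are independent with mean $1$. Hence $\mathbb E_Q[R_t\mid\text{public record}]=1$. The public record thus has exactly its reference law, for every $u_j$.

*Step 4: Hits are unlikely.* Consider an auxiliary run of the stage that uses these marks and erasures for all $s$ rounds. It answers every query at level $j$, with the term containing $G(a_j-u_j)$ deleted. If it contains no hit, it agrees with the simulated run, and the stage lasts $s$ rounds.

In the auxiliary run, a delivered message depends only on the sender's marks so far, its earlier erasures, and earlier deliveries. So a query of worker $i$ in round $t$ is a function, not involving $u_j$, of:

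- the other workers' public records at time $t-1$;
- its own erasures through round $t-1$ and its own marks through round $t$.

By Step 3 and independence across workers, these data have density $X_t\le2$ with respect to $Q$, where $X_t$ belongs to worker $i$. Under $Q$ they are independent of $u_j$. By (12), the query has $\|a_j-u_j\|\le1/4$ with probability at most $2e^{-3D/8}$.

At most $m\Lambda$ query slots have $\zeta=1$, and the conditioning has fixed which ones. A hit therefore has probability at most $2m\Lambda e^{-3D/8}\le1/8$. Together with Step 2, this shows that Lemma 3 applies with $t_*=s$.

**Combining the rules.** Let $s$ be the largest nonnegative integer with $\gamma^{5s}\le\max\{1,Y/C_1\}$. If $s\ge1$, then (14) holds and Rule 2 is available. In every case,

$$\frac{\log(2+Y)}{\log\gamma}\le\frac{\log(3C_1)}{\log\gamma}+5(s+1).$$

So the larger of $s$ and (13) is at least a constant times the bracket in (7). Apply Lemma 3 with the corresponding rule and a sufficiently large $D'$. Since $M=\Theta(N)$, the theorem follows. ∎

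### A.7 Proof of Corollary 2

The condition on $N$ absorbs the last term of (6) into the first.

(a) We compare (6) with (7). If $\delta V\le1$, both logarithms are of constant order. If $\delta V\ge\log^4(2m)$, then $Y\ge(\delta V)^{1/4}$, so they again have the same order. In all cases,

$$\log(2+\delta V)\le\log(2+Y)+3\log\log(2m).$$

(b) Sufficiency follows from the last assertion of Corollary 1(b). Conversely, suppose that $T^*\le aNV/m$ for a constant $a$. With $a'=a/c$, Theorem 2 gives

$$\frac{\log(2+Y)}{\log\gamma}\le\frac{a'V}{m}. \tag{16}$$

Since $V\ge m$, it follows that $1/\delta\le1+1/\log\gamma\le(1+2a')V/m$. Therefore $Y\ge m/((1+2a')\log^3(2m))$. Hence $\log(2+Y)=\Omega(\log m)$, with a constant depending only on $a$. Substituting this into (16) gives

$$\log\gamma=\Omega(m\log m/V)=\Omega(mK\epsilon^2\log m/\sigma_L^2).\qquad∎$$
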